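# Measuring the Human-LLM Gap Without a Model: Honest Inference and Its Price in Human Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LLM judge is biased relative to humans if it scores two kinds of responses differently when humans value them equally. Human quality is latent, so current measurements of this gap rely on a model, and they can report a gap for a judge that is merely noisy. We present `Ladder`, an audit that spends $B$ human ratings and returns a confidence interval for the gap. Its finite-sample coverage holds for every judge whose mean score is nondecreasing in human quality. The link function, the judge's noise and the distribution of quality are arbitrary. When the truth is smooth, the interval has length $\tilde O(B^{-5/12})$. We prove that the exponent $5/12$ is optimal at every regular instance, even with unlimited judge calls. Detecting a gap of size $\epsilon$ takes $\tilde\Theta(\epsilon^{-12/5})$ ratings. In contrast, equal-sized voting panels cannot beat the exponent $1/4$, and with boundedly many ratings per item no valid interval shrinks to a point.

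## 1 Introduction

LLM judges now replace human raters in many evaluations, so it matters whether they reward features such as length or formatting more than people do. Maia Polo et al. [1] make this question precise. Their framework, `Bridge`, writes the judge's latent score as $Z^l=\beta Z^h+\gamma^\top X$, where $Z^h$ is a latent human score and $X$ collects features of the response. The gap $\gamma$ describes how the judge responds to $X$ *at equal human quality*. They estimate it from one ordered-logit rating per item, and they name misspecification as their main limitation.

This limitation is serious. For an unbiased but noisy judge, the fitted `Bridge` likelihood can be exactly correct while the estimated gap converges to a nonzero value (Section 4.1). Controlling for observed ratings in place of $Z^h$ is no remedy, because ratings are noisy too. A basic question is left open: can the gap be measured without a model, and how many human ratings does that take?

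We answer this question up to logarithmic factors. Our contributions are:

1. Constructing `Ladder`, an audit with finite-sample coverage for every monotone judge. At smooth instances its interval has length $\tilde O(B^{-5/12})$ and its center has error $\tilde O(B^{-1/2})$. Neither bound depends on the number of covariate values.
2. Proving a matching lower bound at each regular instance, against all adaptive audits. We also show that monotonicity, repeated ratings and unequal allocation of ratings are all needed.
3. Deriving a test for a gap with respect to any of the covariates, with optimal cost $\tilde\Theta(\epsilon^{-12/5})$.

### 1.1 Related work

Judge bias is commonly estimated within a logistic model [1, 2], sometimes with a nonparametric bias term [3]. Xu et al. [4] show that judge comparisons alone cannot separate bias from quality. Correcting an average judge score with human labels [5] is a different task, which needs no conditioning on latent quality.

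The danger of conditioning on a noisy proxy is classical. It appears as reverse regression in discrimination studies [6] and in tests for differential item functioning [7]. Our target is a latent version of the standardized difference of Dorans and Kulick [8]. When the conditioning variable is *observed*, conditional independence is untestable in general [9] but testable under monotonicity. The latter result, by Hore et al. [10], is the closest to ours in its assumptions. Requiring coverage over a large class and measuring length at each instance follows [11, 12].

The closest sampling model is that of Wang et al. [13] and Lee and Valiant [14]. They use adaptive replicates to estimate functionals of a distribution of latent means, with no response to be adjusted for the latent variable. We borrow four tools: multilevel telescoping [15], the Bernoulli race [16], Levin's work investment strategy [17], and Chebyshev arguments for binomial mixtures [18].

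To our knowledge, earlier work gives neither the optimal cost of adjusting for a latent variable under monotonicity alone, nor an audit that attains it.

## 2 Problem setup

An *item* is a prompt with one response or a pair of responses. It has three attributes:

- covariates $X$, whose countably many possible values we call *strata*;
- a judge score $W\in[0,1]$, such as a sampled verdict or a rescaled $Z^l$;
- a latent *quality* $U\in[0,1]$, defined as its mean human rating divided by $K$.

Given the item, human ratings $Y^h\in\{0,\dots,K\}$ are i.i.d. and independent of $W$. Tossing a coin with bias $Y^h/K$ turns a rating into a Bernoulli$(U)$ *vote*. In an ordinal model, $U$ is an increasing function of $Z^h$.

Let $G_x$ be the law of $U$ given $X=x$, and let $g_x(u)=\mathbb E[W\mid U=u,X=x]$. An *instance* $P$ specifies the law of items and ratings in each stratum, together with versions $g_x:[0,1]\to[0,1]$. Let $\mathcal M$ be the class of instances in which every $g_x$ is nondecreasing.

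**The gap.** Fix a window $\mathcal U=[u_0,u_1]\subset(0,1)$ and a reference density $\omega$. We take $\sqrt\omega$ to be Lipschitz with compact support in the interior of $\mathcal U$, and write $\bar\omega=\sup\omega$. For a contrast with $\sum_xa_x=0$ and $\sum_x|a_x|=1$, define
$$\theta_x=\int g_x(u)\,\omega(u)\,du,\qquad \Gamma=\sum_xa_x\theta_x .$$
Thus $\Gamma$ compares strata after giving them the same quality distribution.

Suppose that $g_x(u)=g(u)+\gamma^\top x$, as in `Bridge` with any link and any mean-zero judge noise. Taking $a_x\propto\Pr(X=x)\,[\mathrm{Cov}(X)^{-1}(x-\mathbb EX)]_j$ then makes $\Gamma$ a known multiple of $\gamma_j$, for every $\omega$.

**Audits.** An audit may draw a fresh item from any stratum and see its score for free. It may also buy a rating of any item already drawn. It acts adaptively, buys at most $B$ ratings, and returns an interval. It is *honest* if the interval contains $\Gamma$ with probability at least $1-\alpha$ for every $P\in\mathcal M$.

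Throughout, $\alpha\in(0,1/3)$ is fixed. Positive constants $c,C$ depend only on $\alpha,\omega,\mathcal U$ and the constants in the conditions of Appendix A. Tildes hide logarithmic factors.

## 3 The `Ladder` framework

### 3.1 Construction and fitting

**Routing items.** Put $\delta_\ell=(2/3)^\ell$. Attach an interval $I_v$ of length $\delta_\ell$ to each node $v\in\{0,1\}^\ell$. The root has $[0,1]$, and $I_{v0},I_{v1}$ are the left and right two-thirds of $I_v$.

An item at $v$ receives $r_\ell=\lceil72\delta_\ell^{-2}\log B\rceil$ fresh votes. It moves to $v1$ if their mean exceeds the midpoint of $I_v$, and to $v0$ otherwise. Let $V_\ell$ be its node at depth $\ell$. A step loses the true quality only if the mean errs by at least $\delta_\ell/6$. Hoeffding's inequality therefore gives
$$\Pr(U\notin I_{V_\ell}\mid U)\le\ell B^{-4}.\tag{1}$$

We can also route *simulated* items with quality drawn from $\omega$, at no cost. Let $\mu_x(v)$ and $\mu^*(v)$ be the probabilities that a real item from stratum $x$ and a simulated item visit $v$. Define
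$$m_x(v)=\mathbb E[W\mid X=x,V_\ell=v],\qquad A_\ell=\sum_xa_x\sum_{v\in\{0,1\}^\ell}\mu^*(v)\,m_x(v).$$
So $A_0$ is the raw contrast in scores, and $A_\ell$ adjusts for quality at resolution $\delta_\ell$. For now assume that all $\mu_x(v)>0$. The coverage proof removes this assumption.

**One rung.** A *site* at depth $\ell$ is a triple $e=(x,v,i)$ with $v\in\{0,1\}^\ell$ and $i\in\{0,1\}$. Write $\pi=\mu_x(vi)/\mu_x(v)$ and $\pi^*=\mu^*(vi)/\mu^*(v)$, and set
$$\lambda_\ell(e)=|a_x|\,\mu^*(v)\frac{\pi^*+\pi}2,\qquad h_\ell(e)=\operatorname{sgn}(a_x)\frac{\pi^*-\pi}{\pi^*+\pi},\qquad s_\ell(e)=m_x(vi)-m_x(v).$$
Here $h_\ell$ measures the local imbalance in quality and $s_\ell$ measures the local change in the judge's score. Norms and inner products refer to the site law $\lambda_\ell$.

**Proposition 1.** $A_{\ell+1}-A_\ell=2\langle h_\ell,s_\ell\rangle$.

**Queries.** To *sample at $v$*, we route fresh items from stratum $x$ until one reaches $v$, discarding each as soon as it leaves the path to $v$. A *trial at $v$* chooses between a real and a simulated item by a fair coin, samples such an item at $v$, and records its next move.

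We draw a site from $\lambda_\ell$ by taking $x\sim|a|$, then $v\sim\mu^*$, then $i$ from one trial. At a given site, both functions have unbiased queries with values in $[-1,1]$.

- For $s_\ell$, sample real items at $vi$ and at $v$, and subtract their scores.
- For $h_\ell$, repeat trials until the move is $i$. Return $\operatorname{sgn}(a_x)$ if the last item was simulated, and $-\operatorname{sgn}(a_x)$ otherwise.

**Probing for jumps.** Let $N=\lfloor B/\log^5B\rfloor$. Let $\ell_0$ and $L$ be the first depths with $\delta_{\ell_0}\le N^{-1/4}$ and $\delta_L\le N^{-5/12}$, and put $J=\delta_{\ell_0}$. Fix a closed interval $\mathcal U'$ inside the interior of $\mathcal U$ whose own interior contains the support of $\omega$.

A probe site is a pair $(x,t)$, with $x\sim|a|$ and $t$ uniform on $\mathcal U'$. To query it, route simulated items of qualities $t+3J$ and $t-3J$ to depth $\ell_0$. Then sample a real item at each resulting node and subtract the scores. Let $d(x,t)$ be the mean of this query. By monotonicity, $\|d\|$ will control $\|s_\ell\|$ at every finer scale.

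Lemma 1 in Appendix B gives an estimator $\mathrm{IP}(h,s;n)$ of $\langle h,s\rangle$ from $\tilde O(n)$ queries. Its error does not depend on the number of sites.

> **The `Ladder` audit**
>
> Put $n_\ell=\lceil N\delta_\ell^2\rceil$, $\zeta^2=802(3L+2)/\alpha$ and $\eta_\ell=\zeta/\sqrt{n_\ell}$.
>
> 1. Let $\hat A_0$ be the average of $\operatorname{sgn}(a_x)W$ over $N$ items with $x\sim|a|$. Set
> $$\hat\Gamma=\hat A_0+2\sum_{\ell<\ell_0}\mathrm{IP}(h_\ell,s_\ell;n_\ell).$$
> 2. For $\ell<L$, compute $\bar h_\ell=\sqrt{\mathrm{IP}(h_\ell,h_\ell;n_\ell)_+}+3\eta_\ell$. Compute $\bar s_\ell$ in the same way for $\ell<\ell_0$. Compute $\bar d$ in the same way using $n_{\ell_0}$ and $\eta_{\ell_0}$.
> 3. Return $\hat\Gamma\pm(R_0+\min\{R_1,R_2\})$, where
> $$R_0=\frac{\zeta}{\sqrt N}+2\sum_{\ell<\ell_0}\eta_\ell(\bar h_\ell+\bar s_\ell+\eta_\ell),\qquad R_1=3\bar\omega J,$$
> $$R_2=3\bar\omega\delta_L+2\sum_{\ell_0\le\ell<L}\bar h_\ell\Big(\bar d\sqrt{\bar\omega\delta_\ell/J}+\frac1B\Big).$$
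>
> Return $[-1,1]$ instead if the run is about to exceed $B$ ratings or $B$ items, or if $B$ is below the constant $B_0(\alpha,\omega,\mathcal U)$ of Lemma 2.

### 3.2 Coverage and length

Coverage needs only monotonicity. The length bounds use overlap of the strata on the window (Condition 1), or overlap together with Lipschitz densities and response curves (Condition 2). The audit is not told whether either condition holds.

**Theorem 2 (Honest inference).** *`Ladder` is honest for every $B$. Moreover, for $P\in\mathcal M$ and $B\ge C$, the following hold with probability at least $1-\alpha$.*

*(a) Under Condition 1, its length is at most $CB^{-1/4}\log^4B$.*

*(b) Under Condition 2, its length is at most $CB^{-5/12}\log^4B$, and $|\hat\Gamma-\Gamma|\le CB^{-1/2}\log^4B$.*

### 3.3 Optimality

Call an instance *regular* if it satisfies Condition 3. Roughly, it is smooth, the response curves are strictly increasing, and some judge scores are compatible with every quality level.

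**Theorem 3 (The exponent is optimal).** *At every regular instance, every honest audit has length at least $cB^{-5/12}$ with probability at least $1-3\alpha$.*

The exponent has a simple explanation. Seeing a wiggle of width and height $J$ in the response curve takes $J^{-2}$ items with $J^{-2}$ ratings each. So the curve could be a staircase with steps of size $J=B^{-1/4}$. Moving mass $\epsilon$ across each step then imitates a gap of size $\epsilon$. Only a fraction $\epsilon/J$ of items lie that close to a step, and locating an item costs $\epsilon^{-2}$ ratings. Solving $J\epsilon^{-3}=B$ gives $\epsilon=B^{-5/12}$.

The alternatives in the proof retain overlap. They add one common function of $u$ to all the curves, plus prescribed offsets. Knowing that the gap is linear in bounded covariates therefore does not improve the exponent.

**Proposition 4 (What cannot be dropped).** *Let $P$ be regular. Each bound below holds with probability at least $1-3\alpha$.*

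*(a) Under $P$, an honest audit with at most $r$ ratings per item has length bounded below by a positive constant that does not depend on $B$.*

*(b) Let $K=1$. Under $P$, an honest audit that rates at most $n$ items at most $r$ times each, with $nr\le B$, has length at least $c(B\log2B)^{-1/4}$.*

*(c) Under $P$, an audit that must also cover non-monotone instances has length at least $c$, for every $B$.*

*(d) Every honest audit has length at least $cB^{-1/4}$ at some instance of $\mathcal M$ that satisfies Condition 1 with $2\kappa$ in place of $\kappa$.*

Thus one audit is near-optimal both in the worst case under overlap and at each regular instance.

## 4 Understanding the human-LLM gap

### 4.1 Application 1: Reading estimates based on one rating per item

The following instance of reverse regression [6] shows what is at stake. Let $\sigma$ be the logistic function, and suppose that
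$$\Pr(Y^h=1\mid X)=\sigma(\nu^\top X),\qquad Z^h\mid X,Y^h\sim\mathcal N\big(\nu^\top X+Y^h-\tfrac12,\,1\big).$$
Bayes' rule gives $\Pr(Y^h=1\mid Z^h,X)=\sigma(Z^h)$. Let the judge be unbiased, with $Z^l=Z^h+\mathcal N(0,\varsigma^2)$ and independent noise. Bayes' rule now gives
$$\Pr(Y^h=1\mid Z^l,X)=\sigma\Big(\frac{Z^l+\varsigma^2\nu^\top X}{1+\varsigma^2}\Big).$$
This is exactly the `Bridge` likelihood with $\gamma=-\varsigma^2\nu$. The coefficient is correct for recalibration. Read as a bias, it says that the judge dislikes whatever humans like.

In this example, judges with different noise levels have proportional coefficient vectors. In Table 2 of [1], the length coefficient ranges from $-0.54$ to $-2.05$ across six judges, while its ratio to the creativity coefficient stays between $1.46$ and $1.69$. Noise could therefore explain why [1] finds a preference for brevity and [2] finds the opposite. The table alone does not establish this explanation.

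### 4.2 Application 2: Testing for a gap without choosing a feature

Let $H_0$ state that all the $g_x$ equal one nondecreasing function. Let $X$ follow any distribution on strata that we can sample.

**Corollary 5.** *There is a level-$\alpha$ test of $H_0$ that uses $\tilde O(\epsilon^{-12/5})$ ratings and has power at least $1-\alpha$ at every $P\in\mathcal M$ satisfying Condition 2 and $\operatorname{Var}(\theta_X)\ge\epsilon^2$.*

*Conversely, take any regular instance with two strata and $g_1=g_0+2\epsilon$ on $\mathcal U$. Every level-$\alpha$ test with at most $c\epsilon^{-12/5}$ ratings has power at most $2\alpha$ there.*

## 5 Discussion

Monotonicity and repeated ratings suffice to measure the human-LLM gap. At regular instances, the gap can be estimated at nearly the parametric rate, but it can be certified only at the rate $B^{-5/12}$.

**Limitations.** Our results are theoretical, and the constants in `Ladder` are large. The audit needs fresh items from chosen strata, and it gives some items very many independent ratings. It cannot be run on an existing dataset with one vote per item. The upper and lower bounds differ by logarithmic factors, and Theorem 3 does not cover noiseless judges. As in [1], the gap is an association and need not be causal.

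**Future work.** Natural next steps are a version with practical constants, continuous covariates under smoothness assumptions, and the optimal rate when only a few rounds of annotation are allowed.

## References

[1] F. Maia Polo, X. Wang, M. Yurochkin, G. Xu, M. Banerjee, Y. Sun. Bridging human and LLM judgments: Understanding and narrowing the gap. NeurIPS, 2025.

[2] Y. Dubois, B. Galambosi, P. Liang, T. Hashimoto. Length-controlled AlpacaEval. arXiv:2404.04475.

[3] X. Zhou et al. Human-anchored inference for ranking new models with large language model judges. arXiv:2609.19599.

[4] J. Xu, D. Zeng, J. Paisley, Q. Zhao. When can you debias an LLM judge? arXiv:2607.02104.

[5] Y. T. Chen et al. Efficient inference for noisy LLM-as-a-judge evaluation. arXiv:2601.05420.

[6] A. Goldberger. Reverse regression and salary discrimination. *J. Human Resources*, 1984.

[7] W. Meredith, R. Millsap. On the misuse of manifest variables in the detection of measurement bias. *Psychometrika*, 1992.

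[8] N. Dorans, E. Kulick. Demonstrating the utility of the standardization approach to assessing unexpected differential item performance on the Scholastic Aptitude Test. *J. Educational Measurement*, 1986.

[9] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.

[10] R. Hore, J. Soloff, R. Barber, R. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133.

[11] M. Low. On nonparametric confidence intervals. *Ann. Statist.*, 1997.

[12] T. Cai, M. Low, Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.*, 2013.

[13] Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. NeurIPS, 2022.

[14] J. Lee, P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. arXiv:1904.09228.

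[15] M. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertainty Quantification*, 2019.

[16] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

[17] O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.

[18] R. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

## Appendix A: Conditions

Each condition is required for all $x$, with a common constant $\kappa\ge1$.

**Condition 1 (Overlap).** $G_x(E)\ge|E|/\kappa$ for every Borel set $E\subset\mathcal U$.

**Condition 2 (Smoothness).** Condition 1 holds and $G_x$ has a density $f_x$ on $\mathcal U$. Both $f_x$ and $g_x$ are $\kappa$-Lipschitz on $\mathcal U$.

**Condition 3 (Regularity).** The instance lies in $\mathcal M$ and satisfies Condition 2. In addition:

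1. $G_x(\mathcal U)=1$, and $g_x'\ge1/\kappa$ almost everywhere on $\mathcal U$.
2. There is a set $\mathcal W_x$ with $\Pr(W\in\mathcal W_x\mid x)\ge1/\kappa$ and $\operatorname{Var}(W\mid W\in\mathcal W_x,x)\ge1/\kappa$. For $w\in\mathcal W_x$, the conditional density $f_x(u\mid w)$ of $U$ lies in $[1/\kappa,\kappa]$ on $\mathcal U$.
3. Given $(X,U,W)$, ratings are i.i.d. from the ordered-logit law with mean $KU$ and fixed cutoffs, which the audit may know. For $K=1$ this is no restriction.

For example, let $X$ be bounded and let $Z^h$ have uniformly Lipschitz conditional densities that are bounded below on $[-M,M]$. Set $Z^l=\beta Z^h+\gamma^\top X+\varepsilon$ with $\beta>0$, where $\varepsilon$ is independent and uniform on an interval longer than $2\beta M$. Rescaling $Z^l$ to $[0,1]$ gives a regular instance.

## Appendix B: Proofs

### B.1 Proposition 1

For each $(x,v)$, the tower property gives $\sum_i\pi s_\ell=0$. Hence
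$$A_{\ell+1}-A_\ell=\sum_{x,v}a_x\mu^*(v)\sum_i\pi^*s_\ell=\sum_{x,v}a_x\mu^*(v)\sum_i(\pi^*-\pi)s_\ell=2\langle h_\ell,s_\ell\rangle.\qquad\square$$

### B.2 Theorem 2

**Lemma 1 (Inner products).** *Suppose that sites can be sampled, and that $h$ and $s$ have independent unbiased queries in $[-1,1]$. Let $1\le n\le B$. There is an unbiased estimator $\mathrm{IP}(h,s;n)$ of $\langle h,s\rangle$ with variance at most*
$$401\Big(\frac{\|h\|+\|s\|}{\sqrt n}+\frac1n\Big)^2.$$
*It uses $O(n\log^2B)$ queries, and the number at each sampled site is fixed in advance.*

*Proof.* Let $k=\lfloor\log_4n\rfloor$. A *pilot* at a site has stages $i=0,\dots,k-1$. Stage $i$ averages $\lceil24\cdot4^i\log B\rceil$ queries of each function. Let $S$ be the first stage $i$ at which one of the averages has absolute value at least $2^{-i}$. Put $S=k$ if there is none.

For each $j=0,\dots,k$, draw $\lceil n4^{-j}\rceil$ sites. At each site, run the pilot stages $i\le j$. Then multiply $\mathbf 1\{S=j\}$ by the average of $4^j$ fresh queries of $h$ and by the average of $4^j$ fresh queries of $s$. Call this product $T_j$. The estimator is the sum over $j$ of the sample means of $T_j$. It is unbiased because $\sum_j\Pr(S=j\mid e)=1$. Each $j$ uses $O(n\log B)$ queries.

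Call a pilot accurate if, at every stage $i$, both averages are within $2^{-i-1}$ of their means. By Hoeffding's inequality, this fails with probability at most $4kB^{-3}\le n^{-2}$. Put $b=\max\{|h(e)|,|s(e)|\}$. For an accurate pilot,
$$b\le3\cdot2^{-S},\qquad4^{-S}\le4b^2+4/n .$$
The first bound holds because the pilot did not stop earlier. For the second, either $S<k$ and $b\ge2^{-S-1}$, or $S=k$.

Given the site, the product of the fresh averages has second moment at most $\min\{1,(b^2+4^{-j})^2\}$. The variance is therefore at most
$$\sum_j\frac{4^j}n\mathbb ET_j^2\le\frac{100}n\mathbb E[4^{-S};\text{accurate}]+\frac1{n^2}\le\frac{400(\|h\|^2+\|s\|^2)}n+\frac{401}{n^2}.\qquad\square$$

**Lemma 2 (Localization).** *Let $P\in\mathcal M$ satisfy $G_x(E)\ge\alpha|E|/(2B)$ for all Borel $E\subset\mathcal U$. There is a constant $B_0(\alpha,\omega,\mathcal U)$ such that, for $B\ge B_0$ and $\delta_\ell\ge1/B$:*

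*(i) $|\Gamma-A_\ell|\le3\bar\omega\delta_\ell$.*

*(ii) $\|s_\ell\|\le\|d\|\sqrt{\bar\omega\delta_\ell/J}+1/B$ whenever $\ell\ge\ell_0$.*

*(iii) Under Condition 2, $\|h_\ell\|+\|s_\ell\|\le C\delta_\ell$ and $\|d\|\le CJ$.*

*Proof.* Take $B_0$ large enough that the $J$-neighborhood of the support of $\omega$ lies in $\mathcal U'$, and the $4J$-neighborhood of $\mathcal U'$ lies in $\mathcal U$. Extend $g_x$ by constants outside $[0,1]$, and put
$$\Delta_\delta(x,u)=g_x(u+\delta)-g_x(u-\delta).$$
Write $\tau$ for terms of order $B^{-3}\log B$, with constants depending only on $\alpha,\omega,\mathcal U$.

Given $x$, each random node used below has law at most $O(B)\mu_x$. For a simulated node, this holds because its quality has a bounded density on $\mathcal U$. For the child $vi$ of a site, it follows from the formula $\frac12\mu^*(vi)+\frac12\mu^*(v)\pi$ for its law. By (1), a real item sampled at such a node has quality in that node's interval, except with probability $\tau$. Also, $m_x(v)$ is the mean of $g_x(U)$ for an item sampled at $v$.

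(i) Draw $U^*\sim\omega$, route it to a node $v$ at depth $\ell$, and sample a real item with quality $U$ at $v$. Except with probability $\tau$, both qualities lie in $I_v$. In that case $|g_x(U)-g_x(U^*)|\le\Delta_{\delta_\ell}(x,U^*)$. Since $\int\Delta_\delta(x,u)\,du\le2\delta$, we get $|\Gamma-A_\ell|\le2\bar\omega\delta_\ell+\tau$.

(ii) Use the same coupling with real items at $v$ and $vi$. Jensen's inequality gives
$$\|s_\ell\|^2\le\sum_x|a_x|\int\Delta_{\delta_\ell}(x,u)^2\omega(u)\,du+\tau.\tag{2}$$
In a probe, the two real items lie within $J$ of $t\pm3J$, except with a probability $p(x,t)$ whose average is at most $\tau$. Thus $\Delta_{2J}-2p\le d\le\Delta_{4J}+2p$. In the norm of the probe site law,
$$\|\Delta_{2J}\|-2\sqrt\tau\le\|d\|\le\|\Delta_{4J}\|+2\sqrt\tau.\tag{3}$$

Now fix $x$ and $\delta\le J$. By monotonicity, $\Delta_\delta(u)\le\Delta_{2J}(t)$ whenever $|u-t|\le J$. Telescoping gives $\int_{t-J}^{t+J}\Delta_\delta(u)\,du\le2\delta\,\Delta_{2J}(t)$. Therefore
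$$\int\Delta_\delta^2\,\omega\le\frac{\bar\omega}{2J}\int_{\mathcal U'}\Delta_{2J}(t)\int_{t-J}^{t+J}\Delta_\delta(u)\,du\,dt\le\frac{\bar\omega\delta}J\int_{\mathcal U'}\Delta_{2J}^2 .$$
Combine this with (2) and (3), using $|\mathcal U'|\le1$ and $\sqrt\tau=o(1/B)$.

(iii) The bounds on $s_\ell$ and $d$ follow from (2), (3) and the Lipschitz property. If $u\pm\delta_\ell$ leaves $\mathcal U$ for some $u$ in the support of $\omega$, then $\delta_\ell\ge c$ and the bound on $s_\ell$ is trivial.

For $h_\ell$, fix $x$ and let $\rho=\omega/f_x$, extended by zero. Then $\sqrt\rho$ is $C$-Lipschitz on $[0,1]$. Let $\mathbb E_v$ denote expectation for a real item at $v$. We have $\mu^*(v)=\mu_x(v)\mathbb E_v\rho$, and the simulated quality at $v$ has density $\rho/\mathbb E_v\rho$ relative to the real one. Data processing for the Hellinger distance gives
$$\sum_i\frac{(\pi^*-\pi)^2}{2(\pi^*+\pi)}\le\sum_i(\sqrt{\pi^*}-\sqrt\pi)^2\le2-2\frac{\mathbb E_v\sqrt\rho}{\sqrt{\mathbb E_v\rho}}\le\frac{2\operatorname{Var}_v\sqrt\rho}{\mathbb E_v\rho}.$$
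Multiply by $\mu^*(v)$ and sum over $v$. The right side becomes $2\mathbb E\operatorname{Var}(\sqrt{\rho(U)}\mid V_\ell)$, which is at most $C(\delta_\ell^2+\ell B^{-4})$ by (1). Averaging over $x\sim|a|$ finishes the proof. $\square$

**Lemma 3 (Cost).** *Under Condition 1, `Ladder` without its budget cap uses at most $CN\log^4B$ ratings and items in expectation.*

*Proof.* Let $v$ have depth $k$ and ancestors $v_0,\dots,v_{k-1}$. By Wald's identity, the expected number of ratings needed to sample at $v$ is
$$\mathrm{cost}(v)=\sum_{j<k}r_j\,\mu_x(v_j)/\mu_x(v).$$
Under Condition 1, the nodes used by sites and probes have laws at most $C\mu_x$. Each node at depth $j$ has $2^{k-j}$ descendants at depth $k$. Since $9/4>2$,
$$\mathbb E\,\mathrm{cost}(v)\le C\sum_{j<k}r_j2^{k-j}\le C\delta_k^{-2}\log B .$$
This handles sampling a site and querying $s_\ell$ or $d$.

A query of $h_\ell$ uses $1/(\pi+\pi^*)$ real trials on average, each costing $\mathrm{cost}(v)+r_\ell$ on average. Given $(x,v)$, the move $i$ has probability $(\pi+\pi^*)/2$. Averaged over $i$, the query therefore uses exactly one real trial.

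Each of the $O(\log B)$ calls to IP thus costs at most $Cn_\ell\delta_\ell^{-2}\log^3B\le CN\log^3B$. Every item drawn is rated, apart from $O(N\log^2B)$ items at the root. $\square$

*Proof of Theorem 2.* First assume the hypothesis of Lemma 2, and ignore the cap. The audit computes at most $3L+2$ estimates. By Lemma 1 and Chebyshev's inequality, the following event has probability at least $1-\alpha/2$. We have $|\hat A_0-A_0|\le\zeta/\sqrt N$, and every call to IP satisfies
$$|\mathrm{IP}(h,s;n_\ell)-\langle h,s\rangle|\le\eta_\ell(\|h\|+\|s\|+\eta_\ell).$$
Work on this event. For $s=h$, the estimate lies between $(\|h\|-\eta_\ell)^2-2\eta_\ell^2$ and $(\|h\|+\eta_\ell)^2$. Hence
$$\|h_\ell\|\le\bar h_\ell\le\|h_\ell\|+4\eta_\ell,\tag{4}$$
and likewise for $\bar s_\ell$ and $\bar d$.

Proposition 1 gives $|\hat\Gamma-A_{\ell_0}|\le R_0$. Lemma 2(i) gives $|\Gamma-A_{\ell_0}|\le R_1$. Proposition 1, Cauchy–Schwarz and Lemma 2(i)–(ii) give $|\Gamma-A_{\ell_0}|\le R_2$. So the interval covers $\Gamma$. The cap can only replace it by $[-1,1]$, which also covers.

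*Coverage in general.* Take any $P\in\mathcal M$. Independently, with probability $\alpha/(2B)$, replace each item by one with $U$ uniform on $[0,1]$ and $W=g_x(U)$. The new instance has the same curves and the same gap, and it satisfies the hypothesis of Lemma 2. The capped audit draws at most $B$ items, so its output laws under the two instances differ by at most $\alpha/2$ in total variation. Coverage under $P$ is therefore at least $1-\alpha$.

*Length.* Assume Condition 1 and let $B$ be large. Then Lemma 2 applies to $P$ itself. By Lemma 3 and Markov's inequality, the cap is reached with probability at most $C/\log B\le\alpha/2$.

We have $\eta_\ell\le\zeta/(\delta_\ell\sqrt N)$ and $\|h_\ell\|,\|s_\ell\|\le1$. Hence $R_0+R_1\le C\zeta^2N^{-1/4}$. Since $\zeta^2\le C\log B$, this proves (a).

Under Condition 2, Lemma 2(iii) and (4) give
$$R_0\le C\zeta N^{-1/2}\log B,\qquad\bar d\le C\zeta J,\qquad\bar h_\ell\le\frac{C\zeta}{\delta_\ell\sqrt N}\quad(\ell\ge\ell_0).$$
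It follows that
$$R_2\le C\delta_L+C\zeta^2\sum_{\ell_0\le\ell<L}\sqrt{\frac J{N\delta_\ell}}\le C\zeta^2N^{-5/12}.$$
For the center, telescope from $\ell_0$ to the first depth with $\delta_\ell\le N^{-1/2}$. Proposition 1 and Lemma 2(i), (iii) give $|\Gamma-A_{\ell_0}|\le C(J^2+N^{-1/2})\le CN^{-1/2}$. Substituting $N=\lfloor B/\log^5B\rfloor$ proves (b). $\square$

### B.3 Theorem 3

We use the standard two-point argument [11]. Suppose that an audit has coverage $1-\alpha$ at two instances, and that its transcript laws differ by at most $\alpha$ in total variation. Under either instance, the interval then contains both gaps with probability at least $1-3\alpha$. By Pinsker's inequality, it suffices that $\mathrm{KL}\le2\alpha^2$.

**Perturbations.** Fix a regular $P$. In stratum $x$, choose functions $\chi_0,\chi_1$ that are affine on $\mathcal W_x$, vanish elsewhere, and satisfy
$$\mathbb E[\chi_j(W)W^k\mid x]=\mathbf 1\{j=k\},\qquad j,k\in\{0,1\}.$$
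By Condition 3, they exist and are bounded by $C$.

Let $\xi_x,\psi_x$ be functions on $\mathcal U$ with zero integrals and supremum norms at most a small constant $c_0$. Keep the law of $W$ given $x$ and the law of ratings given $U$. Replace the conditional law of $U$ by
$$f_x(u\mid w)+\chi_0(w)\xi_x(u)+\chi_1(w)\psi_x(u)$$
for $w\in\mathcal W_x$, leaving it unchanged for other $w$. These densities lie in $[1/(2\kappa),2\kappa]$, so this defines an instance. Its quality density and response curve satisfy
$$\tilde f_x=f_x+\xi_x\ge1/(2\kappa),\qquad\tilde g_x\tilde f_x=g_xf_x+\psi_x .$$
We extend $\tilde g_x$ by constants outside $\mathcal U$. Free judge scores alone cannot distinguish such perturbations.

**Lemma 4 (Information per rating).** *Let $P^1,P^2$ be two perturbations, where $P$ itself is allowed. Put*
$$\Psi(t)=\sup_x\Big(\Big|\int_{u_0}^t(\xi_x^1-\xi_x^2)\Big|+\Big|\int_{u_0}^t(\psi_x^1-\psi_x^2)\Big|\Big).$$
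*For every audit, there is a measure $\Lambda$ on $\mathcal U$ of mass at most $CB$, not depending on $P^2$, such that the transcript laws satisfy $\mathrm{KL}(P^1\|P^2)\le\int\Psi^2\,d\Lambda$.*

*Proof.* Apply the chain rule. Only ratings of items with $w\in\mathcal W_x$ contribute. Given the transcript, the posterior of an item depends only on its own score and ratings.

Parametrize quality by the logit score $z$, a smooth change of variables on a compact interval. The two conditional distribution functions $F^1,F^2$ of $z$ given $(x,w)$ have densities in $[c,C]$. They differ by at most $C\Psi$.

The rating probabilities $q_y(z)$ are smooth, log-concave and bounded below. The likelihood $\mathcal L$ of the item's past ratings is therefore log-concave. Normalize it to have integral one, and let its maximum $H$ be attained at $z^*$. Then
$$\int|\mathcal L'|\le2H,\qquad\int|z-z^*||\mathcal L'|\le1,\qquad\int|z-z^*|\mathcal L\le1/H.\tag{5}$$
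The first two bounds follow from unimodality and integration by parts. For the third, integrate $H\mathcal L(z^*+s+t)\le\mathcal L(z^*+s)\mathcal L(z^*+t)$ over pairs $s,t$ of equal sign.

Let $\bar q_y^{\,j}$ be the predictive probability of rating $y$ under $P^j$, and put $\varphi_y=(q_y-\bar q_y^{\,1})\mathcal L$. By (5),
$$|q_y(z)-\bar q_y^{\,1}|\le C|z-z^*|+C/H .$$
Using (5) again gives $\int|\varphi_y'|\le C$, however many ratings the item has received.

Since $\int\varphi_y\,dF^1=0$ and $F^1-F^2$ vanishes at both endpoints, integration by parts gives
$$|\bar q_y^{\,2}-\bar q_y^{\,1}|=\frac{|\int(F^2-F^1)\varphi_y'\,dz|}{\int\mathcal L\,dF^2}\le C\int\Psi\,|\varphi_y'|\,dz .$$
Bound KL by $\chi^2$ and apply Cauchy–Schwarz. This rating then contributes at most $C\sum_y\int\Psi^2|\varphi_y'|\,dz$. Let $\Lambda$ be the $P^1$-expected sum, over ratings, of the measures $C\sum_y|\varphi_y'|\,dz$, transported to $\mathcal U$. $\square$

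*Proof of Theorem 3.* Divide $\mathcal U$ into $\lceil C_1B^{1/4}\rceil$ equal cells. In this proof, $J$ denotes their length. Put $\delta=J^{5/3}$ and $\epsilon_0=c_1\delta$, where $C_1$ is large and $c_1$ is small. In particular, $\delta\le J/4$.

Choose $t_0$ uniformly in the middle half of the first cell, and let $t_j=t_0+jJ$. Fix any offsets $b_x\in[-1,1]$. With braces denoting the fractional part, define
$$\operatorname{saw}(u)=\frac J\kappa\Big(\frac12-\Big\{\frac{u-t_0}J\Big\}\Big),\qquad\tilde g_x=g_x+\operatorname{saw}+\epsilon_0b_x .$$
Since $g_x'\ge1/\kappa$, each $\tilde g_x$ is nondecreasing. It jumps by $J/\kappa$ at every $t_j$.

Let $D_j=\mathbf 1_{[t_j,t_j+\delta)}-\mathbf 1_{[t_j-\delta,t_j)}$, which is supported in cell $j$. Set
$$\tilde f_x=f_x+\sum_jz_{xj}D_j,\qquad z_{xj}=-\frac{\int_{\text{cell }j}(\operatorname{saw}+\epsilon_0b_x)f_x}{\int\tilde g_xD_j}.$$
The denominator is at least $\delta J/\kappa$. The sawtooth integrates to zero on each cell and $f_x$ is Lipschitz, so the numerator is at most $C(J^3+\epsilon_0J)$ in absolute value. Hence $|z_{xj}|\le C(J^{1/3}+c_1)$.

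The corresponding perturbation is
$$\xi_x=\sum_jz_{xj}D_j,\qquad\psi_x=(\operatorname{saw}+\epsilon_0b_x)f_x+\tilde g_x\xi_x .$$
Both functions integrate to zero on every cell. Both are bounded by $c_0$ for suitable $C_1,c_1$. We obtain an instance $\tilde P\in\mathcal M$, and because $\sum_xa_x=0$,
$$\Gamma(\tilde P)-\Gamma(P)=\epsilon_0\sum_xa_xb_x .$$

For $t$ in cell $j$, integrate from the endpoint of the cell that lies on the same side of $t_j$ as $t$. This gives
$$\Psi(t)\le CJ^2+C\delta\,\mathbf 1\{|t-t_j|\le\delta\}.$$
For each fixed $t$, averaging over $t_0$ yields $\mathbb E\Psi(t)^2\le C(J^4+\delta^3/J)\le CJ^4$.

Apply Lemma 4 with $P^1=P$, so that $\Lambda$ does not depend on $t_0$. For large $C_1$, some $t_0$ has $\mathrm{KL}\le CBJ^4\le2\alpha^2$. With $b_x=\operatorname{sgn}(a_x)$, the gaps differ by $\epsilon_0\ge cB^{-5/12}$. $\square$

### B.4 Proposition 4

**Smooth perturbations.** Let $\rho_x=\omega/f_x$. Let $\Pi$ be the $L^2(\mathcal U)$ projection onto a finite-dimensional space of analytic functions that contains the constants. Take
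$$\xi_x=0,\qquad\psi_x=t\operatorname{sgn}(a_x)(\rho_x-\Pi\rho_x).$$
For small $t>0$, this is a valid perturbation and preserves monotonicity. It increases the gap by $t\sum_x|a_x|\int(\rho_x-\Pi\rho_x)^2$. This is positive, because $\rho_x$ is nonzero and vanishes near the ends of $\mathcal U$.

For (a), let the space be spanned by the likelihoods of all sequences of $r$ ratings. The transcript law is then unchanged, which proves (a).

For later use in (b), let the space consist of the constants and take $t=c/\sqrt n$. The gap changes by at least $ct$, since $\Pi\rho_x\ge c$. Even if the audit sees $U$ exactly on $n$ chosen items, $\mathrm{KL}\le Cnt^2\le2\alpha^2$. So the length is at least $c/\sqrt n$.

**Oscillating perturbations.** Write $u=u_0+|\mathcal U|\cos^2(\vartheta/2)$ with $\vartheta\in[0,\pi]$. For a large integer $k$, put
$$\phi(u)=\sin^2\vartheta\,\sin k\vartheta .$$
Then $|\phi|\le1$, $|\phi'|\le Ck$ and $|\int_{u_0}^t\phi|\le C/k$.

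Let $T$ be a polynomial of degree at most $k/2$. Then $T\phi\,du/d\vartheta$ is a cosine polynomial with frequencies in $[k/4,2k]$. In particular, $\int T\phi=0$.

Choose polynomials $T_x$ of degree at most $k/2$ with $|T_x-g_x|\le C/k$ and $|T_x'|\le C$ on $\mathcal U$. They are obtained by extending $g_x|_{\mathcal U}$ to a Lipschitz function on a larger interval and smoothing with the Jackson kernel. For a small constant $c_2$, define $P^\pm$ by
$$\xi_x=c_2\phi,\qquad\psi_x^\pm=c_2\big(T_x\pm\operatorname{sgn}(a_x)/k\big)\phi .$$
The new curves are
$$\tilde g_x^\pm=g_x+c_2\big(T_x-g_x\pm\operatorname{sgn}(a_x)/k\big)\phi/\tilde f_x .$$
The added term is $Cc_2$-Lipschitz, so $P^\pm\in\mathcal M$. Moreover,
$$\int\frac{\omega\phi}{\tilde f_x}=\int\frac{\omega\phi}{f_x}-c_2\int\frac{\omega\phi^2}{f_x\tilde f_x}\le\frac Ck-c\,c_2 .$$
For large $k$, it follows that $|\Gamma(P^+)-\Gamma(P^-)|\ge c/k$. One of these gaps differs from $\Gamma(P)$ by at least half as much.

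For (d), the pair $P^\pm$ has $\Psi\le C/k^2$. Apply Lemma 4 with $k=\lceil CB^{1/4}\rceil$.

For (c), replace $\operatorname{sgn}(a_x)/k$ by $\operatorname{sgn}(a_x)$. The curves need not be monotone, and the two gaps now differ by at least $c$. Each instance has $\Psi\le C/k$ relative to $P$. Apply Lemma 4 and let $k\to\infty$.

For (b), let $\mathcal L_y(u)$ be the likelihood of a vote sequence $y\in\{0,1\}^r$. For complex $\vartheta$ with imaginary part $b$,
$$\sum_y|\mathcal L_y|=(|u|+|1-u|)^r\le\cosh^rb\le e^{rb^2/2}.$$
Shift the contour to $|b|=j/r$. This shows that the absolute values of the $j$-th Fourier coefficients of the $\mathcal L_y$ sum to at most $e^{-j^2/(2r)}$.

Given $(x,w)$, the quality densities under $P$ and $P^\pm$ differ by $T\phi$, where $T$ has degree at most $k/2$ and $|T|\le C$. The laws of $r$ votes therefore differ by at most $Cke^{-k^2/(32r)}$ in total variation.

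Couple all $r$ votes of an item when it is first rated. For $k=\lceil C\sqrt{r\log2B}\rceil$, the transcripts differ with probability at most $\alpha$. Together with the smooth perturbation, this gives length at least
$$c\max\{n^{-1/2},(r\log2B)^{-1/2}\}\ge c(B\log2B)^{-1/4}.\qquad\square$$

### B.5 Corollary 5

Let $D=|\theta_X-\theta_{X'}|$ for independent strata $X,X'$. Under the alternative, $\mathbb ED^2\ge2\epsilon^2$. Let $t$ range over the powers of two in $[\epsilon/2,1/2]$. Then
$$\epsilon^2\le\mathbb E[D^2;D>\epsilon]\le\sum_t4t^2\Pr(D>t).$$
So some $t$ has $\Pr(D>t)\ge c\epsilon^2/(t^2\log(2/\epsilon))$.

For each $t$, draw $\lceil Ct^2\epsilon^{-2}\log(2/\epsilon)\rceil$ pairs of strata. With probability at least $1-\alpha/2$, some pair has $D$ larger than its own $t$.

On each pair of distinct strata, run `Ladder` with contrast $(\frac12,-\frac12)$, level $1/8$ and budget $\tilde O(t^{-12/5})$. By Theorem 2, the interval excludes zero with probability at most $1/8$ under $H_0$, and with probability at least $3/4$ if $D>t$. Take the majority of $C\log(2/\epsilon)$ runs for each pair, and reject if any pair rejects. A union bound gives the stated level and power. The total cost is
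$$\tilde O\Big(\epsilon^{-2}\sum_tt^{-2/5}\Big)=\tilde O(\epsilon^{-12/5}).$$

For the converse, $B\le c\epsilon^{-12/5}$ ensures that $\epsilon_0\ge2\epsilon$ in the proof of Theorem 3. Take $b_0=0$ and $b_1=-2\epsilon/\epsilon_0$ there. The instance $\tilde P$ then satisfies $H_0$, and its transcript law is within $\alpha$ of that of $P$ in total variation. The power at $P$ is therefore at most $2\alpha$. $\square$
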